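# Two slices suffice: optimal values and complexity of the two-factor Tucker problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Updating two factor matrices of a Tucker approximation simultaneously amounts to compressing several matrices, the slices of a tensor, by a common pair of subspaces. For one slice, the singular value decomposition solves the problem. This paper shows that a second slice changes the worst case completely. For two $p\times p$ slices and a common rank $q$ that is a fixed fraction of $p$, the largest possible number of locally optimal values is $2^{\Theta(p^2)}$, as it is for arbitrarily many slices. At $q=p/2$, it is NP-hard to approximate the optimum within a certain fixed fraction of the squared norm of the data. Under the exponential time hypothesis, $p$ bits of the optimum cannot be computed in time $2^{O(p^{2-\delta})}$ for any $\delta>0$. In contrast, the optimum can be computed to any number of bits in polynomial time when the Gram matrix of the data has bounded Kronecker rank. The lower bounds all follow from one construction, in which two slices simulate an arbitrary trace polynomial on the orthogonal group with an error independent of the dimension.

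## 1 Introduction

Write $\mathcal S(p,q)$ for the Stiefel manifold of real $p\times q$ matrices with orthonormal columns. Given $\Omega\in\mathbb R^{m\times p_1p_2}$, consider the problem

$$
\max_{Q_1\in\mathcal S(p_1,q_1),\ Q_2\in\mathcal S(p_2,q_2)} g:=\|\Omega(Q_2\otimes Q_1)\|_F^2=\sum_{i=1}^m\|Q_1^\top A_iQ_2\|_F^2, \tag{1}
$$

where $\operatorname{vec}(A_i)^\top$ is the $i$-th row of $\Omega$. We call the matrices $A_i\in\mathbb R^{p_1\times p_2}$ the slices, and we call the value of $g$ at a local maximizer an *optimal value*. Our subject is the number of optimal values and the cost of finding the largest one.

The problem comes from Tucker approximation, which seeks the nearest tensor of a prescribed multilinear rank [4]. If $T$ is the tensor with slices $A_i$, then $\|T\|_F^2-\max g$ is the squared error of its best rank-$(q_1,q_2,m)$ approximation. The same problem is known as generalized low rank approximation of matrices [27]. For a tensor of any order, (1) is what remains when all but two factor matrices are frozen.

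Dong, Jiang and Chu [5] proposed to solve (1) by the iteration

$$
Q_1^+=\operatorname{polar}\Big(\sum_iA_iQ_2Q_2^\top A_i^\top Q_1\Big),\qquad
Q_2^+=\operatorname{polar}\Big(\sum_iA_i^\top Q_1^+Q_1^{+\top}A_iQ_2\Big), \tag{2}
$$

where polar denotes the orthonormal polar factor, and studied its convergence for generic data. A recent analysis of such alternating schemes is given in [18]. An experiment in [5, Example 4] produced two optimal values, and the authors left open how their number depends on $\Omega$.

Multiple local optima have also been observed numerically in [13, 24]. They are absent from a regularized formulation when an exact decomposition exists [7], and the critical points of rank-one approximation are counted in [8]. On the computational side, rank-one approximation is NP-hard when all three dimensions grow [11], as is quadratic optimization over a Grassmannian [17]. Conditional lower bounds for rank-one approximation appear in [23], and lower bounds for specific Tucker algorithms in [6]. These results do not address a bounded number of slices. Tensors with two slices are matrix pencils, whose rank can be read from the Kronecker canonical form [14], so one might expect them to remain tractable.

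We show that they do not. The first three results below concern $p_1=p_2=p$ and $q_1=q_2=q$.

- For $m=1$ there is one optimal value. For every $m\ge2$, with $q/p$ bounded away from $0$ and $1$, the largest possible number is $2^{\Theta(p^2)}$ (Theorem 2). That many values can each be reached by (2) from an open set of starting points (Corollary 2).
- For $m=2$ and $q=p/2$, it is NP-hard to approximate $\max g$ within $\varepsilon_0\|T\|_F^2$, where $\varepsilon_0>0$ is an absolute constant (Theorem 3).
- In the same format, $p$ bits of the optimum can be found in time $2^{O(p^2)}$. Under the exponential time hypothesis, the power $2$ cannot be lowered (Theorem 4).
- If $\Omega^\top\Omega$ is a sum of a bounded number of Kronecker products, then $\max g$ can be found within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 5).

Together, Theorems 3 and 5 give a dichotomy for Tucker formats of every order $k\ge3$ when the ranks are part of the input (Corollary 3).

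The main tool is a simulation theorem (Theorem 1). It is an optimization counterpart of the classical fact that the unitary classification of pairs of self-adjoint operators contains that of arbitrary tuples [16]. Its central step is in the spirit of the perturbation gadgets of Hamiltonian complexity [15]. Other borrowed ideas are credited where they are used.

## 2 Basics

Until Sect. 5.3 we take $p_1=p_2=p$ and $q_1=q_2=q$, with $0<q<p$.

### 2.1 Projector formulation

Let $\mathcal G(p,q)$ be the set of orthogonal projectors of rank $q$ on $\mathbb R^p$. The objective depends only on $P_j=Q_jQ_j^\top$, namely

$$
g(P_1,P_2)=\langle P_1,\mathcal A(P_2)\rangle=\langle P_2,\mathcal B(P_1)\rangle,
$$

where $\mathcal A(P)=\sum_iA_iPA_i^\top$ and $\mathcal B(P)=\sum_iA_i^\top PA_i$.

**Lemma 1**

1. *The function $g$ has at most $9^{2pq}$ critical values.*
2. *If $m=1$, there is exactly one optimal value.*
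3. *Suppose that $A_1$ is invertible and $(P_1,P_2)$ is a local maximizer. Then $\mathcal A(P_2)Q_1$ and $\mathcal B(P_1)Q_2$ have full column rank, and the matrices $P_1A_iP_2$ determine $(P_1,P_2)$.*

*Proof* The critical set is defined in $\mathbb R^{2pq}$ by the equations $Q_j^\top Q_j=I$, $(I-P_1)\mathcal A(P_2)Q_1=0$ and $(I-P_2)\mathcal B(P_1)Q_2=0$, of degree at most five. By Milnor's bound [19] it has at most $5\cdot9^{2pq-1}$ connected components. Points of one component are joined by piecewise smooth paths of critical points, so $g$ is constant on each component.

A linear function on $\mathcal G(p,q)$ has no local maxima other than global ones. At a local maximizer, $P_1$ therefore projects onto a dominant invariant subspace of $\mathcal A(P_2)$, and likewise for $P_2$.

If $m=1$, the matrices $\mathcal A(P_2)$ and $\mathcal B(P_1)$ have rank at most $q$, so $A_1P_2=P_1A_1P_2=P_1A_1$. Thus the projectors select $q$ singular pairs. Suppose a selected singular value $\sigma$ is smaller than a discarded one $\sigma'$. Rotating both subspaces by an angle $\varphi$ replaces $\sigma^2$ by the larger number $(\sigma\cos^2\varphi+\sigma'\sin^2\varphi)^2$, a contradiction.

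If $A_1$ is invertible, $\mathcal A(P_2)$ has rank at least $q$. Hence $P_1\mathcal A(P_2)P_1=\sum_i(P_1A_iP_2)(P_1A_iP_2)^\top$ has the same range as $P_1$. The same argument applies to $P_2$. □

### 2.2 Trace polynomials and simulation

Fix $n$, and let $\mathcal O(n)$ be the orthogonal group. For matrices of any size put

$$
\langle X,Y\rangle_n=\tfrac1n\operatorname{trace}(X^\top Y),\qquad |X|=\|X\|_F/\sqrt n .
$$

A *trace polynomial of size $K\ge2$* is a function on $\mathcal O(n)$ of the form

$$
F(X)=\sum_{k=0}^{K-1}\langle G_k,w_k(X)\rangle_n,\qquad \|G_k\|_2\le K. \tag{3}
$$

Here $w_0=I$, $w_1=X$, and $w_k=w_{j(k)}a_k$ for $k\ge2$, where $j(k)<k$ and $a_k$ is $X$, $X^\top$, or a constant orthogonal matrix. Any finite set of words fits this pattern once its prefixes are added.

Let $F$ and $F'$ be continuous functions on compact sets $\mathcal M$ and $\mathcal M'$ of matrices or tuples of matrices, and let $0<\varepsilon\le1/2$. We say that $F'$ *$\varepsilon$-simulates* $F$ through an affine map $\pi$ if the following hold.

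(a) For every $x\in\mathcal M$ there is $x'\in\mathcal M'$ with $|\pi x'-x|\le\varepsilon$ and $F'(x')\ge F(x)-\varepsilon$.

(b) For every $x'\in\mathcal M'$ with $F'(x')\ge-1/\varepsilon$ there is $x\in\mathcal M$ with $|\pi x'-x|\le\varepsilon$ and $F(x)\ge F'(x')-\varepsilon$.

**Lemma 2** *Suppose that $F'$ $\varepsilon$-simulates $F$ through $\pi$, with $\varepsilon\le1/4$.*

1. *If $\max F\ge-1$, then $\max F'$ and $\max F$ differ by at most $\varepsilon$.*
2. *If $\pi$ is $\Lambda$-Lipschitz, $\Lambda\ge1$, and $F''$ $(\varepsilon/\Lambda)$-simulates $F'$ through $\pi'$, then $F''$ $2\varepsilon$-simulates $F$ through $\pi\pi'$.*

*Proof* By (a), $\max F'\ge\max F-\varepsilon\ge-1/\varepsilon$, so (b) applies to a maximizer of $F'$. For the second assertion, apply each property twice and use the triangle inequality. The second use of (b) is allowed because $-1/(2\varepsilon)-\varepsilon\ge-1/\varepsilon$. □

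### 2.3 Mixing matrices

We need a bounded number of matrices such that almost commuting with them forces a matrix to be almost diagonal. The following construction is a polynomial variant of the Margulis expander [9] and its quantum version [10].

Let $\mathbb P$ be the space of polynomials in $x$ over $\mathbb F_2$ of degree less than $\ell$, where $\ell\ge1$ and $\deg0=-\infty$. Index the coordinates of $\mathbb R^n$, $n=8^\ell$, by $(v,a,b)\in\mathbb P^3$. Let $U_0,\dots,U_4$ be the permutation matrices of the linear bijections

$$
\begin{aligned}
\gamma_e(v,a,b)&=(v,\ (x+e)a+b \bmod x^\ell,\ a),\qquad e=0,1,\\
\gamma_2(v,a,b)&=(v,b,a),\quad \gamma_3(v,a,b)=(v,a,a+b),\quad \gamma_4(v,a,b)=(v,a+v,b).
\end{aligned}
$$

Let $U_5$ be diagonal, with entry $-1$ where $\deg a=\ell-1$ and $1$ elsewhere. All six matrices commute with every diagonal matrix whose entries depend on $v$ alone.

**Lemma 3** *If $\|X-U_i^\top XU_i\|_F\le\delta$ for $i=0,\dots,5$, then the off-diagonal part of $X$ has Frobenius norm at most $14\delta$.*

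*Proof* For $\mathcal I\subset\mathbb P^3$ put $\mu(\mathcal I)=\big(\sum_{w\in\mathcal I}\sum_uX_{u,u+w}^2\big)^{1/2}$. Since the maps $\gamma_i$ are linear, $\mu(\gamma_i\mathcal I)$ and $\mu(\mathcal I)$ differ by at most $\delta$.

Take $\mathcal I=\{\deg a>\deg b\}$, and let $\mathcal I'$ be its subset where $\deg a<\ell-1$. The hypothesis on $U_5$ gives $\mu(\mathcal I\setminus\mathcal I')\le\delta/2$. Both $\gamma_0\mathcal I'$ and $\gamma_1\mathcal I'$ lie in $\mathcal I$. They are disjoint, because division of $(x+e)a+b$ by $a$ recovers the quotient $x+e$. Therefore

$$
\mu(\mathcal I)\ge\sqrt2\,(\mu(\mathcal I')-\delta)\ge\sqrt2\,(\mu(\mathcal I)-\tfrac32\delta),
$$

and $\mu(\mathcal I)\le6\delta$. The other nonzero indices form the sets $\{\deg a<\deg b\}$, $\{\deg a=\deg b\ge0\}$ and $\{a=b=0\ne v\}$. These are mapped into $\mathcal I$ by $\gamma_2$, $\gamma_3$ and $\gamma_4$, respectively, so each has $\mu\le7\delta$. Finally, $6^2+3\cdot7^2<14^2$. □

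**Corollary 1** *There is an absolute constant $M$ such that, for every $n=8^\ell$, some $V_1,\dots,V_M\in\mathcal O(n)$ make $\mathcal E(X)=\frac1M\sum_iV_i^\top XV_i$ satisfy $|\mathcal E(X)|\le|X|/9$ for all traceless $X$.*

*Proof* Let $U_6$ be the orthogonal Walsh–Hadamard matrix. Let $X$ be traceless with diagonal part $D$, and put $\delta=\max_{i\le6}\|X-U_i^\top XU_i\|_F$. The matrix $U_6^\top DU_6$ has zero diagonal, so Lemma 3 gives $\sqrt2\|D\|_F=\|D-U_6^\top DU_6\|_F\le29\delta$. Hence $\|X\|_F\le35\delta$.

The map $\mathcal E_0(X)=\frac1{28}\sum_{i=0}^6(2X+U_i^\top XU_i+U_iXU_i^\top)$ is self-adjoint, positive semi-definite and trace preserving. For traceless $X$,

$$
\langle X,X-\mathcal E_0(X)\rangle=\tfrac1{28}\sum_i\|X-U_i^\top XU_i\|_F^2\ge\frac{\|X\|_F^2}{28\cdot35^2}.
$$

A fixed power of $\mathcal E_0$ is the required map. □

## 3 Reduction to two slices

We pass from a trace polynomial to a pencil in three steps. In this section, "bounded" and $O(\cdot)$ allow factors polynomial in $K$, in $1/\varepsilon$ and in the parameters already chosen. These factors never depend on $n$. A bounded matrix is one with bounded spectral norm. Each new parameter will be a sufficiently large bounded integer.

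### 3.1 Lowering the degree

A *reflection* is a symmetric orthogonal matrix. Let $\mathcal R(d)$ be the set of all reflections of order $d$, and put $R=8K$.

**Lemma 4** *Every trace polynomial of size $K$ is $\varepsilon$-simulated by a function on $\mathcal R(Kn)$ of the form*

$$
F_1(S)=\beta_1+\langle H,S\rangle_n+\sum_{j=3}^{R}(-1)^j\langle M_j,SM_jS\rangle_n, \tag{4}
$$

*with bounded $\beta_1$, $H=H^\top$ and $M_j$.*

*Proof* Partition $E=K(I+S)/2$ into $n\times n$ blocks $E_{jk}$, $0\le j,k<K$. Let $\hat a_k$ be $E_{01}$, $E_{10}$ or $a_k$, according as $a_k$ is $X$, $X^\top$ or a constant. Define $\pi(S)=E_{01}$ and

$$
\Delta=\sum_k|E_{kk}-I|^2+\sum_{k\ge2}|E_{j(k)k}-\hat a_k|^2,\qquad
F_1(S)=\sum_k\langle G_k,E_{0k}\rangle_n-\lambda\Delta .
$$

Given $X$, the matrix $W=[w_0(X),\dots,w_{K-1}(X)]$ satisfies $WW^\top=KI$. Thus $E=W^\top W$ comes from a reflection, and it has $\Delta=0$ and $E_{0k}=w_k(X)$. This proves (a).

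Conversely, $F_1(S)\ge-1/\varepsilon$ implies $\Delta=O(1/\lambda)$, so we may assume $\Delta\le1$. Write $E=V^\top V$ with $VV^\top=KI_\rho$. Taking traces of the diagonal blocks gives $\rho/n=1+O(\Delta^{1/2})$. Delete rows of $V$, or append zero rows, until it has $n$ rows. This changes $V^\top V$ by $O(\Delta^{1/4})$ in the norm $|\cdot|$.

Let $O_k$ be an orthogonal polar factor of the $k$-th square block $V_k$ of the resulting matrix. Since $|V_k-O_k|\le|V_k^\top V_k-I|$, we obtain

$$
|E_{jk}-O_j^\top O_k|=O(\Delta^{1/4}).
$$

We may assume $O_0=I$, and we set $X=O_1$. The second sum in $\Delta$ gives $|O_k-O_{j(k)}a_k|=O(\Delta^{1/4})$. All the factors are orthogonal, so these errors add along each word. Hence $|E_{0k}-w_k(X)|=O(\Delta^{1/4})$ for every $k$, and (b) holds for large $\lambda$.

It remains to obtain the form (4). The quadratic part of $F_1$ consists of at most $4K-6$ multiples of inner products of two blocks of $S$. Each can be written as $\langle M',SMS\rangle_n$, where $M$ and $M'$ each have one nonzero block, a multiple of $I$. With $M_\pm=(M\pm M')/2$, this equals $\langle M_+,SM_+S\rangle_n-\langle M_-,SM_-S\rangle_n$. Unused matrices $M_j$ are set to zero. □

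### 3.2 A single commutator

The next step replaces all the quadratic terms in (4), of either sign, by one. Put $p=RKn=8K^2n$ and

$$
N=\operatorname{diag}(I_{Kn},2I_{Kn},\dots,RI_{Kn}).
$$

**Lemma 5** *The function (4) is $\varepsilon$-simulated by a function on $\mathcal G(p,p/2)$ of the form*

$$
F_2(P)=\alpha\langle P,NPN+L\rangle_n+\beta_2, \tag{5}
$$

*with bounded $\alpha\ge1$, $\beta_2$ and $L=L^\top$.*

*Proof* Let $Z$ be the skew-symmetric $R\times R$ block matrix whose blocks on and above the diagonal vanish except for

$$
Z_{1j}=M_j\quad(3\le j\le R),\qquad Z_{j,j+1}=\mu I\quad(1\le j<R).
$$

For $S\in\mathcal R(p)$, write $[N,S]=NS-SN$ and define

$$
\begin{aligned}
\Phi(S)&=\beta'+\langle H,S_{11}\rangle_n-\tfrac14|Z+SZS|^2,\\
\Phi_\theta(S)&=\beta'+\langle H,S_{11}\rangle_n-|Z-\theta[N,S]|^2,
\end{aligned}
$$

where $\beta'=\beta_1+\frac12|Z|^2-\mu^2(R-1)K$. We choose $\mu$ first and $\theta$ afterwards. Set $F_2(P)=\Phi_\theta(2P-I)$ and $\pi(P)=(2P-I)_{11}$. Since $|[N,S]|^2=2|N|^2-2\langle S,NSN\rangle_n$, this function has the form (5) with $\alpha=8\theta^2$.

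Two facts drive the proof. First, the map $Y\mapsto SYS$ is an orthogonal involution, and $[N,S]$ lies in its $(-1)$-eigenspace. Projecting $Z-\theta[N,S]$ onto the other eigenspace gives

$$
\Phi_\theta(S)\le\Phi(S). \tag{6}
$$

Second, for a block diagonal reflection $\hat S=\operatorname{diag}(S_1,\dots,S_R)$, expansion gives

$$
\Phi(\hat S)=\beta_1+\langle H,S_1\rangle_n-\sum_{j=3}^R\langle M_j,S_1M_jS_j\rangle_n-\frac{\mu^2}2\sum_{j=1}^{R-1}|S_j+S_{j+1}|^2. \tag{7}
$$

To prove (a), take $S_1\in\mathcal R(Kn)$ and $S_j=(-1)^{j-1}S_1$. Then $\hat S$ is traceless and $\Phi(\hat S)=F_1(S_1)$. The skew-symmetric matrix $Z^-=(Z-\hat SZ\hat S)/2$ has zero diagonal blocks and anticommutes with $\hat S$. Define $Y_{ij}=Z^-_{ij}/(i-j)$ for $i\ne j$, and $Y_{ii}=0$. Then $Y$ is symmetric and bounded, it anticommutes with $\hat S$, and $[N,Y]=Z^-$. The polar factor

$$
S=(\hat S+Y/\theta)(I+Y^2/\theta^2)^{-1/2}=\hat S+Y/\theta+O(\theta^{-2})
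$$

is a reflection. It is traceless, because its trace is an integer that depends continuously on $1/\theta$. Moreover, $Z-\theta[N,S]=(Z+\hat SZ\hat S)/2+O(1/\theta)$. Hence $\Phi_\theta(S)=F_1(S_1)+O(1/\theta)$, which gives (a).

To prove (b), suppose $\Phi_\theta(S)\ge-1/\varepsilon$. Then $|[N,S]|=O(1/\theta)$. The block diagonal part $D$ of $S$ satisfies $|S-D|\le|[N,S]|$. Let $\hat S=\operatorname{sign}(D)$, with $\operatorname{sign}(0)=1$. This block diagonal reflection is a nearest orthogonal matrix to $D$, so $|S-\hat S|\le2|S-D|=O(1/\theta)$. By (6), for large $\theta$,

$$
\Phi(\hat S)\ge\Phi_\theta(S)-\varepsilon/2\ge-2/\varepsilon .
$$

All terms of (7) but the last are bounded independently of $\mu$. Therefore $|S_j-(-1)^{j-1}S_1|=O(1/\mu)$, and (7) yields $F_1(S_1)\ge\Phi(\hat S)-O(1/\mu)$. The constants here involve neither $\mu$ nor $\theta$, so the stated order of choices proves (b). □

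### 3.3 The pencil

One slice will be $N$. The other supplies the linear term of (5) and ties the two factors together.

**Theorem 1** *Let $F$ be a trace polynomial of size $K$ on $\mathcal O(n)$, let $0<\varepsilon\le1/4$, and suppose $\min(q,p-q)\ge4K^2n$. There are two symmetric positive semi-definite slices of order $p$, and numbers $\alpha>0$ and $\beta$, such that*

$$
F'=\frac\alpha n\,g+\beta\quad\text{on }\mathcal G(p,q)\times\mathcal G(p,q)
$$

*$\varepsilon$-simulates $F$.*

*If $p=2q=8K^2n$, then $\alpha$ and the spectral norms of the slices are at most $(K/\varepsilon)^{O(1)}$. In that case, for rational data, the construction is rational and takes polynomial time.*

*Proof* First let $p=2q=8K^2n$. The maps $\pi$ above have bounded Lipschitz constants. By Lemmas 2, 4 and 5, applied with smaller tolerances, it suffices to simulate (5). Take

$$
A_1=N,\qquad A_2=tI+L/(2t),
$$

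with $t$ so large that $A_2\succeq tI/2$. For $P\in\mathcal G(p,q)$,

$$
g(P,P)=\langle P,NPN+L\rangle+t^2q+\|PLP\|_F^2/(4t^2).
$$

With $\beta=\beta_2-\alpha t^2q/n$, we get $F'(P,P)=F_2(P)+O(t^{-2})$. This proves (a) for $\pi(P_1,P_2)=P_1$.

The function $g$ extends to a symmetric bilinear form on symmetric matrices, with $g(D,D)\ge t^2\|D\|_F^2/4$. Polarization gives

$$
F'(P_1,P_2)\le\tfrac12\big(F_2(P_1)+F_2(P_2)\big)+O(t^{-2})-\tfrac18\alpha t^2|P_1-P_2|^2 .
$$

If $F'(P_1,P_2)\ge-1/\varepsilon$, it follows that $|P_1-P_2|=O(1/t)$ and $F'(P_1,P_2)\le F_2(P_1)+O(1/t)$. This proves (b). The slices are obtained from the data and the integers $\lambda,\mu,\theta,t$ by explicit rational formulas, which gives the quantitative statements.

For general $(p,q)$, put $a=q-4K^2n$ and $b=p-q-4K^2n$. Replace $N$ by $\operatorname{diag}(N,0_a,0_b)$ and $L$ by $\operatorname{diag}(L,\xi I_a,-\xi I_b)$. Up to an additive constant, (5) becomes the same formula in the leading block $P_{11}$, minus the penalty

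$$
\frac{\alpha\xi}n\,(a-\operatorname{trace}P_{22}+\operatorname{trace}P_{33}).
$$

The penalty is nonnegative and vanishes exactly when $P=\operatorname{diag}(P_{11},I_a,0_b)$. By compactness, the enlarged function simulates $F_2$ through $P\mapsto P_{11}$ to any tolerance once $\xi$ is large. Now apply the preceding construction, allowing $t$ to depend on all the data. □

## 4 Number of optimal values

By Theorem 1, it is enough to find a trace polynomial of absolutely bounded size with many well separated peaks. Throughout this section $n=8^\ell$ with $\ell\ge1$.

### 4.1 Decorrelation

Fix an integer $h\ge9$ and put $\delta=h^{-1/2}$. With the matrices of Corollary 1, form the $\omega=M^h$ words

$$
w(X)=XV_{i_1}XV_{i_2}\cdots XV_{i_h}.
$$

Collect them in the unit vector $\Psi(X)=(w(X))_w/\sqrt{\omega n}$, and set $\rho(X,Y)=\langle\Psi(X),\Psi(Y)\rangle$.

**Lemma 6** *For $X,Y\in\mathcal O(n)$ we have $\|\Psi(X)-\Psi(Y)\|\le2|X-Y|/\delta$. If $\delta\le|X-Y|\le3\delta$, then $\rho(X,Y)\le3/4$.*

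*Proof* Put $\sigma=|X-Y|$. The isometry $\mathcal T(Z)=X^\top ZY$ satisfies

$$
|\mathcal TI-I|=|\mathcal T^*I-I|=\sigma,\qquad \langle I,\mathcal TI\rangle_n=1-\sigma^2/2 .
$$

Write $(\mathcal E\mathcal T)^kI=c_kI+B_k$ with $B_k$ traceless. Then $c_0=1$, $B_0=0$, $-1\le c_k\le1$ and $c_h=\rho(X,Y)$. Corollary 1 gives $|B_{k+1}|\le(\sigma+|B_k|)/9$, so $|B_k|\le\sigma/8$. Consequently

$$
c_{k+1}=(1-\sigma^2/2)c_k+\langle\mathcal T^*I-I,B_k\rangle_n,
$$

and the last term has modulus at most $\sigma^2/8$. It follows that $1-c_h\le\frac58h\sigma^2$, which proves the first claim. It also follows that $c_{k+1}-\frac14\le(1-\sigma^2/2)(c_k-\frac14)$. For $\delta\le\sigma\le3\delta\le1$ this gives $c_h\le\frac14+\frac34e^{-1/2}<\frac34$. □

### 4.2 Many peaks

We use a random linear functional of $\Psi$, conditioned on a large value at one point. Such conditioning is standard in the study of spherical spin glasses; see [25]. The point here is that the probability of a peak is bounded below independently of $\delta$, while the number of possible locations grows as $\delta$ decreases.

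We use two Gaussian facts [26, Chap. 7]. A standard Gaussian $n\times n$ matrix has expected spectral norm at most $2\sqrt n$. Of two centered Gaussian processes, the one with smaller mean square increments has the smaller expected supremum (the Sudakov–Fernique inequality).

**Lemma 7** *There are absolute constants $K$ and $\delta>0$ with the following property. For every $n=8^\ell$ there are a trace polynomial $F$ of size $K$ and at least $2^{n^2}$ points $X_i\in\mathcal O(n)$, at mutual distance at least $5\delta$, such that $F(X_i)>0$ and*

$$
F(Y)\le F(X_i)-1\quad\text{whenever } Y\in\mathcal O(n),\ \delta\le|Y-X_i|\le3\delta. \tag{8}
$$

*Proof* Let $\Gamma=(\Gamma_w)_w$ consist of independent standard Gaussian matrices, and put $\mathcal H(Y)=\langle\Gamma,\Psi(Y)\rangle$. Fix $X$ and write $\Gamma=\mathcal H(X)\Psi(X)+\Gamma^\perp$, where $\Gamma^\perp$ is independent of $\mathcal H(X)$. Then

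$$
\mathcal H(Y)=\rho(X,Y)\mathcal H(X)+\mathcal H^\perp(Y),\qquad \mathcal H^\perp(Y)=\langle\Gamma^\perp,\Psi(Y)\rangle .
$$

By Lemma 6, the increments of $\mathcal H^\perp$ are dominated by those of $2\langle\Gamma',Y-X\rangle/(\delta\sqrt n)$, where $\Gamma'$ is one standard Gaussian matrix. Hence

$$
\mathbb E\sup_{|Y-X|\le3\delta}\mathcal H^\perp(Y)\le6\,\mathbb E\|\Gamma'\|_F\le6n .
$$

This supremum is nonnegative, since $\mathcal H^\perp(X)=0$. Jensen's inequality also gives $\mathbb E\|\Gamma^\perp_w\|_2\le\mathbb E\|\Gamma_w\|_2\le2\sqrt n$.

Call $X$ *good* if

$$
\sup_{|Y-X|\le3\delta}\mathcal H^\perp(Y)\le12n,\qquad \sum_w\|\Gamma_w^\perp\|_2\le8\omega\sqrt n,\qquad 52n\le\mathcal H(X)\le53n .
$$

By Markov's inequality, the first two conditions hold together with probability at least $1/4$. The third is independent of them, and $\mathcal H(X)$ is standard normal. Thus $X$ is good with probability at least $e^{-1410n^2}$. At a good point, $\delta\le|Y-X|\le3\delta$ implies

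$$
\mathcal H(Y)\le\tfrac34\mathcal H(X)+12n\le\mathcal H(X)-n. \tag{9}
$$

Next we count locations. A standard Gaussian matrix of order $n/2$, divided by $4\sqrt{n/2}$, is a contraction with probability at least $1/2$. A ball of radius $r\sqrt d$ in $\mathbb R^d$ has standard Gaussian measure at most $(r\sqrt e)^d$, as follows by bounding its volume and the density. The scaled matrix therefore lies in a given $|\cdot|$-ball of radius $5\delta$ with probability at most $(50\delta)^{n^2/4}$. So a maximal $5\delta$-separated set of contractions has at least $\frac12(50\delta)^{-n^2/4}$ elements. Every contraction is the leading block of an orthogonal matrix of twice its order. Hence $\mathcal O(n)$ contains an equally large $5\delta$-separated set.

Fix $h$ so large that $\frac12(50\delta)^{-n^2/4}e^{-1410n^2}\ge2^{n^2}$ for all $n$. The expected number of good points in the separated set is then at least $2^{n^2}$, so some realization has that many. For this realization,

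$$
F=\mathcal H/n=\sum_w\big\langle\Gamma_w/\sqrt{\omega n},\,w(\cdot)\big\rangle_n
$$

satisfies (8), by (9). Because a good point exists, its coefficients have spectral norm at most $8\omega+53$. Thus $F$ has absolutely bounded size. □

### 4.3 Optimal values of a pencil

**Theorem 2** *There are absolute constants $c>0$ and $s_0$ with the following property. If $m\ge2$ and $s=\min(q,p-q)\ge s_0$, then (1) has at least $2^{cs^2}$ optimal values for all $\Omega$ in a nonempty open subset of $\mathbb R^{m\times p^2}$.*

*In particular, for $q/p$ bounded away from $0$ and $1$, the largest number of optimal values is $2^{\Theta(p^2)}$, uniformly in $m\ge2$.*

*Proof* Take $K$ and $\delta$ from Lemma 7 and put $s_0=32K^2$. Let $n$ be the largest power of $8$ with $4K^2n\le s$, so that $n>s/s_0$. Apply Theorem 1 to the polynomial of Lemma 7, with $\varepsilon=\min(\delta,1/4)$. The compact sets

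$$
\mathcal U_i=\{z\in\mathcal G(p,q)^2:\ |\pi z-X_i|\le2\delta\}
$$

are pairwise disjoint. By (a), $\max_{\mathcal U_i}F'\ge F(X_i)-1/4$. At a boundary point $z$ we have $|\pi z-X_i|=2\delta$. Either $F'(z)<-1/\varepsilon$, or (b) and (8) apply. In both cases $F'(z)\le F(X_i)-3/4$. Thus the maximum of $g$ on $\mathcal U_i$ is attained only in the interior.

Append $m-2$ zero slices. The strict inequalities between the maximum and the boundary values persist on an open neighborhood of the resulting $\Omega$. On that neighborhood, each $v_i(\Omega)=\max_{\mathcal U_i}g$ is an optimal value.

It remains to separate these values. Each $v_i$ is convex in $\Omega$. Where it is differentiable, its gradient with respect to $A_k$ is $2P_1A_kP_2$, for any maximizer $(P_1,P_2)\in\mathcal U_i$. Suppose that $v_i=v_j$, $i\ne j$, on a set of positive measure. The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set. The two gradients would therefore agree at some point where $A_1$ is invertible. By Lemma 1 the two maximizers would coincide, contradicting disjointness.

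Hence the $v_i$ are distinct, and $A_1$ is invertible, at almost every point of the neighborhood. Both conditions are open. This proves the lower bound with $c=s_0^{-2}$. The upper bound is Lemma 1. □

When $p=2q=8K^2n$, the pencil constructed above has $\|\Omega\|_F^2=O(n)$. Each maximum then exceeds the values on the boundary of $\mathcal U_i$ by at least $n/(2\alpha)$, which is a fixed fraction of $\|\Omega\|_F^2$.

**Corollary 2** *For the data constructed in Theorem 2, each of the values $v_i$ is the limit of $g$ along the iteration (2) for a nonempty open set of starting points.*

*Proof* By Lemma 1, a sweep of (2) defines a continuous map on pairs of projectors near the maximizers in $\mathcal U_i$, and it fixes these maximizers. By convexity, the first half-step increases $g$ by at least $2\langle\mathcal A(P_2)Q_1,Q_1^+-Q_1\rangle$. The variational characterization of the polar factor makes this quantity positive unless $Q_1^+=Q_1$; compare [5, Lemma 7]. The second half-step is similar. Thus a sweep strictly increases $g$ except at critical points.

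For small $\eta>0$, the set $\{z\in\mathcal U_i:g(z)\ge v_i-\eta\}$ is mapped into $\mathcal U_i$ by continuity, and hence into itself by monotonicity. It has nonempty interior. Every accumulation point of an orbit in this set is critical, since a sweep does not change its value. By Lemma 1, we may choose $\eta$ so that $v_i$ is the only critical value in $[v_i-\eta,v_i]$. □

## 5 Computational complexity

Inputs are rational, and time is measured in bit operations. We use Renegar's theorem [21]: real solvability of $s$ polynomial equations and inequalities of degree at most $d\ge2$ in $v$ variables, with integer coefficients of at most $\tau$ bits, can be decided in time $(sd)^{O(v)}\tau^{O(1)}$.

### 5.1 Fixed accuracy

**Theorem 3** *There is an absolute constant $\varepsilon_0>0$ for which the following task is NP-hard: given $T\in\mathbb Q^{p\times p\times2}$ with $p$ even, approximate the squared error of its best rank-$(p/2,p/2,2)$ approximation within $\varepsilon_0\|T\|_F^2$. This holds even when both slices are symmetric positive definite. Unless $\mathrm P=\mathrm{NP}$, neither that error nor $\max g$ has a polynomial-time approximation scheme.*

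*Proof* For some $\varepsilon_1>0$, it is NP-hard to approximate the maximum cut $\mathrm{mc}$ of a graph of maximum degree three within $\varepsilon_1$ times the number of vertices [3]. Adding isolated vertices and halving $\varepsilon_1$, we may take the vertex set to be the space $\mathbb P$ of Sect. 2.3.

Split the edges greedily into five matchings. Let $\Pi_j$ permute the indices $(v,a,b)$ by exchanging the endpoints $v$ of each edge of the $j$-th matching. On $\mathcal O(8^\ell)$ define

$$
F(X)=\sum_{j=1}^5|X-\Pi_j^\top X\Pi_j|^2-\lambda\sum_{i=0}^5|X-U_i^\top XU_i|^2 .
$$

Since $|X-U^\top XU|^2=2-2\langle I,X^\top U^\top XU\rangle_n$, this is a trace polynomial whose size depends only on $\lambda$.

A diagonal matrix of signs that depend on $v$ alone incurs no penalty. Thus $\max F\ge8\,\mathrm{mc}/2^\ell$.

Conversely, the first sum is at most $20$. If $F(X)\ge0$, Lemma 3 therefore puts $X$ within $14\sqrt{20/\lambda}$ of its diagonal part, whose entries lie in $[-1,1]$. On such diagonal matrices the first sum is convex, so it is maximized at a matrix of signs. There it equals $8/2^\ell$ times the average, over $(a,b)$, of the size of a cut. Hence

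$$
0\le\max F-8\,\mathrm{mc}/2^\ell\le O(\lambda^{-1/2}).
$$

Fix $\lambda$ large and $\varepsilon$ small in terms of $\varepsilon_1$, and apply Theorem 1 with $p=2q=8K^2n$. The slices are positive definite, and $\alpha\|T\|_F^2/n$ is bounded by an absolute constant. By Lemma 2, knowing $\max g$ within a sufficiently small constant times $\|T\|_F^2$ determines $\mathrm{mc}$ within $\varepsilon_12^\ell$. Finally, $\max g$ and the squared error are nonnegative and sum to $\|T\|_F^2$. □

### 5.2 High accuracy

The exponential time hypothesis (ETH) implies that 3-SAT cannot be solved in time subexponential in the number of clauses [12]. To use it fully, we must fit almost $p^2$ clauses into a pencil of order $p$.

**Theorem 4** *Given $T\in\mathbb Q^{p\times p\times2}$ of bit length $\tau$, with $p$ even, consider computing $\max g$ at $q=p/2$ within $2^{-p}\|T\|_F^2$. This can be done in time $2^{O(p^2)}\tau^{O(1)}$. Under ETH it cannot be done in time $2^{O(p^{2-\delta})}\tau^{O(1)}$ for any fixed $\delta\in(0,1)$.*

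*Proof* For the upper bound, combine the orthonormality constraints into one quartic equation, and use Renegar's theorem with bisection. The lower bound takes three steps.

*Entrywise equations.* Give each occurrence of a literal in a 3-SAT formula one coordinate of a vector $x$. Let $\sigma$ and $\psi$ be permutations whose cycles are, respectively, the occurrences of one variable and the positions of one clause. Let $c_i\in\{0,1\}$ be the value that satisfies the $i$-th literal, and put $z=x-c$. With $\odot$ denoting the entrywise product, satisfiability is equivalent to the solvability of

$$
x\odot x-x=0,\qquad x-\sigma x=0,\qquad z\odot\psi z\odot\psi^2z=0. \tag{10}
$$

If all residual entries have modulus at most $1/100$, rounding $x$ gives an exact solution. We may add coordinates that are fixed by both permutations and have $c_i=0$.

*A short matrix circuit.* We use the device of Ruzsa and Szemerédi [22]. By Behrend's theorem [1], $\{1,\dots,u\}$ has a subset $\mathcal D$ of size $u^{1-o(1)}$ without three-term arithmetic progressions. Fix $u$ so large that $b=3u$ and $s=u\cdot\#\mathcal D$ satisfy $s\ge b^{2-\delta/2}$.

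For $1\le i\le u$ and $t\in\mathcal D$, place $x_{it}$ at position $(i,i+t)$ of one $b\times b$ matrix, and $y_{it}$ at position $(i+t,i+2t)$ of another. All other entries are zero. The $(i,i+2t)$ entry of the product is $x_{it}y_{it}$, because $t'+t''=2t$ in $\mathcal D$ forces $t'=t''=t$.

Pad the length of $x$ to $s^d$, which increases it by at most a constant factor. Identify $\mathbb R^s$ with a coordinate subspace of $\mathbb R^{b\times b}$, and store $x\in(\mathbb R^s)^{\otimes d}$ in a matrix of order $n_0=b^d$. Consider circuits whose gates are constants, sums and products of such matrices.

A fixed linear map on one tensor factor has the form $Y\mapsto\sum_iC_iYC_i'$ with $O(1)$ terms, so its $d$-th tensor power costs $O(d)$ gates. Projection onto the storage subspace therefore costs $O(d)$ gates. So does an entrywise product, by the tensor power of the preceding construction.

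Every permutation of $\{1,\dots,s\}^d$ is a product of $2d-1$ permutations that each alter only one coordinate [2]. Each of these acts as a sum of $s$ cyclic shifts of that coordinate, multiplied entrywise by constant zero-one masks. Thus the three residuals in (10) are computed from one input matrix by a circuit with $\nu=O(d^2)$ gates. On Boolean inputs, all gate values have spectral norm at most an integer $\Lambda=n_0^{O(1)}$.

*A trace polynomial.* Let $n=2\nu n_0$. For $X\in\mathcal O(n)$, regard $Y_i=\Lambda X_{ii}$, $1\le i\le\nu$, as the proposed value of gate $i$, counting the input as a gate. By orthogonal dilation, the tuples so obtained are exactly those with all $\|Y_i\|_2\le\Lambda$.

Let $-F(X)$ be the sum of the squared Frobenius norms of the defects in the gate equations and of the three outputs. This sum has $O(\nu)$ terms. Each is constant, linear, or a multiple of the trace of a product of at most four blocks of $X$ and $X^\top$. A matrix whose only nonzero block is $I$ is the average of two signed permutation matrices. Hence, after scaling by $n^{-O(1)}$, $F$ is a trace polynomial of size $K=O(\nu)$ with values in $[-1,0]$.

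If the formula is satisfiable, then $\max F=0$. Suppose instead that all defects and outputs have norm at most $\eta=(4\Lambda)^{-\nu}/200$. Induction along the circuit shows that the $Y_i$ are within $(4\Lambda)^\nu\eta$ of the exact gate values for the same input. Then (10) holds within $1/100$, and the formula is satisfiable. An unsatisfiable formula therefore has $\max F\le-4\varepsilon$, for an explicit $\varepsilon=2^{-O(d^3)}$.

Theorem 1 produces in polynomial time a pencil of order $p=8K^2n=O(d^6b^d)$, with $\alpha\|T\|_F^2/n\le2^{O(d^3)}$. Since $p\ge b^d$, Lemma 2 shows that accuracy $2^{-p}\|T\|_F^2$ decides satisfiability for large $d$. Finally, $p^{2-\delta}=o(s^d)$, and $s^d$ is linear in the number of clauses. The assumed algorithm would contradict ETH. □

### 5.3 Bounded Kronecker rank

Low rank of $\Omega$ thus gives no protection, but a different rank does. If $\Omega^\top\Omega=\sum_{i=1}^rC_i^{(2)}\otimes C_i^{(1)}$, then $g$ is the case $k=2$ of

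$$
f(P_1,\dots,P_k)=\sum_{i=1}^r\prod_{j=1}^k\langle C_i^{(j)},P_j\rangle,\qquad P_j\in\mathcal G(p_j,q_j). \tag{11}
$$

For $k=2$, the least such $r$ is the Kronecker rank of $\Omega^\top\Omega$. A shortest decomposition is found by Gaussian elimination on a rearrangement of this matrix. The coefficients in (11) may be replaced by their symmetric parts.

**Theorem 5** *For fixed $k$ and $r$, the maximum of (11) can be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. The dimensions $p_j$ and ranks $q_j$ are arbitrary.*

*Proof* We may assume $0<q_j<p_j$. After scaling, every $C_i^{(j)}$ has nuclear norm at most $1/(4r)$. By multilinearity, the maximum is unchanged if each $\mathcal G(p_j,q_j)$ is replaced by its convex hull

$$
\mathcal F_j=\{P:\ 0\preceq P\preceq I,\ \operatorname{trace}P=q_j\}.
$$

We approximate the step function by a rational function, in the manner of Newman [20]. For $\ell\ge2$ with $9^\ell>\max_jp_j$, put

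$$
u(t)=\prod_{i=0}^\ell(t+2^{-i})^{2\ell},\qquad \phi(t)=\frac{u(t)}{u(t)+u(-t)} .
$$

The denominator is positive on $\mathbb R$, and $0\le\phi\le1$. For $2^{-\ell}\le t\le1$, one of the ratios $(t-2^{-i})/(t+2^{-i})$ has modulus at most $1/3$, and all have modulus at most $1$. So $1-\phi(t)=\phi(-t)\le9^{-\ell}$ on this interval. Consequently

$$
t\phi(t)\ge\max(t,0)-2^{-\ell},\qquad -1\le t\le1. \tag{12}
$$

Freeze all arguments of $f$ but the $j$-th, anywhere in the convex hulls. Then $f=\langle C,P_j\rangle$, where $C=\sum_iy_iC_i^{(j)}$ for some $y\in\mathbb R^r$, and $\|C\|_2\le1/4$. By the intermediate value theorem, some $\mu\in[-1/2,1/2]$ gives $\tilde P=\phi(C-\mu I)$ trace $q_j$. Thus $\tilde P\in\mathcal F_j$. By (12), for every $P\in\mathcal F_j$,

$$
\langle C,\tilde P\rangle\ge\mu q_j+\operatorname{trace}(C-\mu I)_+-p_j2^{-\ell}\ge\langle C,P\rangle-p_j2^{-\ell}.
$$

Start at a global maximizer and make this replacement for $j=1,\dots,k$ in turn. We lose at most $2^{-\ell}\sum_jp_j$. Choose $\ell$ to make this loss at most $\varepsilon/2$. It now suffices to maximize $f$ over the family

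$$
P_j=\phi\Big(\sum_iy_{ij}C_i^{(j)}-\mu_jI\Big),\qquad \operatorname{trace}P_j=q_j,
$$

all of whose members lie in the convex hulls.

This family has only $k(r+1)$ real parameters. The entries of $P_j$ are rational functions of degree $O(p_j\ell^2)$, with a positive determinant as common denominator. Since the number of variables is fixed, their numerators and denominator can be computed in polynomial time by interpolation. Clear denominators and apply Renegar's theorem with bisection. □

To state the consequence for tensors, fix an order $k\ge3$. A *format* specifies two things for each mode. Its dimension is either a fixed integer at least $2$, or *unbounded*. Its rank either equals its dimension, or is part of the input, in which case we call the mode *compressible*.

**Corollary 3** *If a format has at most one mode that is both unbounded and compressible, the optimal squared Tucker error can be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. For every other format, approximating it within $\varepsilon_0\|T\|_F^2$ is NP-hard.*

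*Proof* The squared norm of the core is multilinear in the projectors of the compressible modes. In the first case, expand it in the entries of the projectors of fixed order. This gives (11) with bounded $r$. In the second case, place the pencil of Theorem 3 in two unbounded compressible modes and any third mode. Pad it with zeros, and give all but those two compressible modes full rank. □

## 6 Examples

The first example shows the mechanism of Lemma 5 in its smallest form.

**Example 1** Take

$$
N=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad Z=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad S=\begin{bmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{bmatrix}.
$$

Then $-\|Z-\theta[N,S]\|_F^2=-2(1+\theta\sin\varphi)^2$. For large $\theta$, this function attains the value $0$ at two points close to $\pm\operatorname{diag}(1,-1)$. The reflections $\pm I$ cannot be tilted and have the value $-2$. A single commutator therefore enforces nearly diagonal form and also rewards opposite signs on the diagonal.

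The second example shows how close the tractable and intractable cases are.

**Example 2** Let $T\in\mathbb Q^{p\times p\times2}$. Its best approximations of ranks $(q,q,1)$ and $(q,p,1)$ have the same error. Indeed, both maximize the sum of the $q$ largest squared singular values of $A_1\cos\varphi+A_2\sin\varphi$. By Corollary 3, this error can be computed to any number of bits in polynomial time. At rank $(q,q,2)$, even a fixed accuracy is NP-hard by Theorem 3.

## 7 Conclusion

For square slices and a common rank proportional to their order, the worst-case number of optimal values of the two-factor problem jumps from one to $2^{\Theta(p^2)}$ when the rank of $\Omega$ goes from one to two. Further slices can change only the constant in the exponent. Global solution becomes intractable at the same point, whereas bounded Kronecker rank keeps it polynomial. Unless $\mathrm P=\mathrm{NP}$, the passage from one large factor to two cannot retain a polynomial-time, globally optimal update.

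The lower bounds are worst-case statements, and the constants $c$ and $\varepsilon_0$ obtained here are extremely small. They do not describe random data, and they do not decide whether the approximation ratio of the higher-order singular value decomposition can be improved in polynomial time, a question raised in [6]. We also do not know whether bounded Kronecker rank forces a polynomial number of optimal values.

## References

1. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)
2. Beneš, V.E.: Mathematical Theory of Connecting Networks and Telephone Traffic. Academic Press, New York (1965)
3. Berman, P., Karpinski, M.: On some tighter inapproximability results. In: ICALP 1999, Lecture Notes in Comput. Sci., vol. 1644, pp. 200–209. Springer, Berlin (1999)
4. De Lathauwer, L., De Moor, B., Vandewalle, J.: On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors. SIAM J. Matrix Anal. Appl. **21**, 1324–1342 (2000)
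5. Dong, B., Jiang, N., Chu, M.T.: Nonlinear power-like iteration by polar decomposition and its application to tensor approximation. Numer. Math. **144**, 729–749 (2020)
6. Fahrbach, M., Ghadiri, M.: A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693 (2025)
7. Frandsen, A., Ge, R.: Optimization landscape of Tucker decomposition. arXiv:2006.16297 (2020)
8. Friedland, S., Ottaviani, G.: The number of singular vector tuples and uniqueness of best rank-one approximation of tensors. Found. Comput. Math. **14**, 1209–1242 (2014)
9. Gabber, O., Galil, Z.: Explicit constructions of linear-sized superconcentrators. J. Comput. Syst. Sci. **22**, 407–420 (1981)
10. Gross, D., Eisert, J.: Quantum Margulis expanders. Quantum Inf. Comput. **8**, 722–733 (2008)
11. Hillar, C.J., Lim, L.-H.: Most tensor problems are NP-hard. J. ACM **60**(6), Art. 45 (2013)
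12. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
13. Ishteva, M., Absil, P.-A., Van Huffel, S., De Lathauwer, L.: Tucker compression and local optima. Chemom. Intell. Lab. Syst. **106**, 57–64 (2011)
14. Ja'Ja', J.: Optimal evaluation of pairs of bilinear forms. SIAM J. Comput. **8**, 443–462 (1979)
15. Kempe, J., Kitaev, A., Regev, O.: The complexity of the local Hamiltonian problem. SIAM J. Comput. **35**, 1070–1097 (2006)
16. Kruglyak, S.A., Samoilenko, Yu.S.: Unitary equivalence of sets of self-adjoint operators. Funct. Anal. Appl. **14**, 48–50 (1980)
17. Lai, Z., Lim, L.-H., Ye, K.: Grassmannian optimization is NP-hard. arXiv:2406.19377 (2024)
18. Li, R.-C., Wang, L., Yang, M.: Convergence analysis of two alternating iterative schemes for Tucker decomposition. arXiv:2605.17793 (2026)
19. Milnor, J.: On the Betti numbers of real varieties. Proc. Am. Math. Soc. **15**, 275–280 (1964)
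20. Newman, D.J.: Rational approximation to $|x|$. Mich. Math. J. **11**, 11–14 (1964)
21. Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals. Part I. J. Symb. Comput. **13**, 255–299 (1992)
22. Ruzsa, I.Z., Szemerédi, E.: Triple systems with no six points carrying three triangles. In: Combinatorics (Keszthely, 1976), Colloq. Math. Soc. János Bolyai, vol. 18, pp. 939–945. North-Holland, Amsterdam (1978)
23. Song, Z., Woodruff, D.P., Zhong, P.: Relative error tensor low rank approximation. arXiv:1704.08246 (2017)
24. Stegeman, A., Friedland, S.: On best rank-2 and rank-(2,2,2) approximations of order-3 tensors. arXiv:1604.06011 (2016)
25. Subag, E.: The geometry of the Gibbs measure of pure spherical spin glasses. Invent. Math. **210**, 135–209 (2017)
26. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
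27. Ye, J.: Generalized low rank approximations of matrices. Mach. Learn. **61**, 167–191 (2005)
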